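# Determined Sequences That Are Memoryless in Every Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence is memoryless for a loss if no continuous function of finitely many past entries predicts it better than a constant. We ask whether, for vector sequences, it is enough to consider predictors that see the past through a low-dimensional projection. It is not. For all $1\le r<d$ we construct a sequence in $[0,1]^d$ that can be predicted from its last $r+1$ entries with arbitrarily small mean squared error. Yet no $r$-dimensional linear projection of the past helps to predict it, over any finite window and under any continuous loss, and every such projection has the block statistics of an i.i.d. sequence. The window $r+1$ is optimal: for convex, continuously differentiable losses, $r$-dimensional projections detect every advantage available from $r$ past entries. We also show that these projections suffice when the compact outcome set has zero $r$-dimensional Hausdorff measure, and that they fail on the $r$-sphere. With a longer window, the counterexample extends to projections of any finite list of real-analytic features. We interpret the results in prediction markets.

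**Keywords:** algorithmic randomness, memoryless sequences, Cramér–Wold theorem, prediction markets.

## 1. Introduction

A standard way to study a random vector is to study its projections. By the theorem of Cramér and Wold (1936), nothing about the distribution is lost in doing so. It is natural to assess the randomness of a sequence of vectors in the same way, by reducing it to scalar sequences and asking whether any of them can be predicted.

Nobel (2004) formalized unpredictability for individual real sequences, calling a sequence *memoryless* when no continuous function of a finite window improves on a constant under squared loss. Frongillo and Nobel (2020) extended the theory to vectors and general losses. For convex differentiable losses, they showed that a bounded sequence is memoryless exactly when a single constant is conditionally optimal in all of its weak limits. Their predictors may be arbitrary continuous functions of the past vectors, and they close by asking how the set of memoryless sequences depends on the complexity of this class. Can the class be reduced to predictors that follow $r<d$ linear statistics of each entry? If not, how predictable can a sequence be while defeating all of them? Would nonlinear statistics help?

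Our principal result, Theorem 8, shows that the reduction fails completely. We give an explicit recursion
$$y_t=T(y_{t-r-1},\ldots,y_{t-1})$$
on the cube $[0,1]^d$, with $T$ Borel. From a uniform random start, $y_t$ is exactly independent of $Ay_1,\ldots,Ay_{t-1}$ for every linear map $A:\mathbb R^d\to\mathbb R^r$. The recursion stores the binary digits of each entry in the orientations of small frames attached to the preceding $r+1$ entries, and a map with a kernel cannot detect orientation.

Several further results locate the boundary of this phenomenon.

- **Memory.** For convex, continuously differentiable losses, if a predictor using $r$ past entries beats a constant, then so does one using an $r$-dimensional projection (Theorem 9). Thus $r+1$ cannot be lowered.
- **Regularity.** Continuous predictors can make the error arbitrarily small, but no single one can make it zero (Proposition 10).
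- **Outcome set.** Projections suffice on compact sets of zero $r$-dimensional Hausdorff measure. On sets of finite measure they may fail, but cannot hide a nontrivial recursion of finite order (Theorem 12). They can hide one on every analytic $(r+1)$-dimensional cell (Corollary 14).
- **Features.** On the cube, a recursion of finite order can be hidden from all $r$-dimensional projections of any given finite list of analytic features (Theorem 13).

### 1.1. Related Work

On finite alphabets, unpredictability is robust to the choice of predictor class. Feder, Merhav, and Gutman (1992) showed that Markov predictors match finite-state ones, and Cifuentes et al. (2026) treat probabilistic, quantum, and counter automata. Our question does not arise there, since a finite set has an injective scalar projection.

The closest earlier examples that we know are Gaussian. Hardin (1985) constructed a planar process that is not a Brownian motion although all its projections are. In discrete time there is the classical analytic signal of white noise, a complex Gaussian sequence whose spectral density is constant on half of the circle and zero on the other half. Its real projections are i.i.d., and it is determined by its infinite past. However, it is unbounded, no finite window determines it, and the past of one coordinate helps to predict the other. Indeed, a Gaussian process with the independence property of Theorem 8 is i.i.d. Recursions with limited independence, such as random polynomials modulo one, are also classical, but their coordinates are themselves predictable.

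In the positive direction, Bierens (1982) and Escanciano (2006) obtain consistent tests of conditional means from linear functionals of all the regressors. Applied to a window, such a functional uses a different direction at each lag. Theorem 9 uses Bierens's Fourier argument, and Theorem 8 shows that this freedom is necessary.

Delay embedding theorems recover a sufficiently regular system from the history of one typical observable (Takens, 1981; Sauer, Yorke, and Casdagli, 1991). Our recursions are only measurable, so those theorems do not apply. The almost sure injectivity in Lemma 11 is known; see Alberti et al. (2019) and Barański, Gutman, and Śpiewak (2020).

We borrow two tools from the theory of differential inclusions. These are the packing of open sets by pyramids (Cellina, 1993), and the use of a differential operator to turn a localized plane wave into an exact solution of a linear constraint (De Lellis and Székelyhidi, 2009).

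## 2. Memoryless Sequences and Sketches

### 2.1. Predictions, Outcomes, and Loss

Throughout, the prediction space $\mathcal X$ is an open convex subset of a Euclidean space, the outcome space $\mathcal Y\subseteq\mathbb R^d$ is compact, and the loss $\ell:\mathcal X\times\mathcal Y\to\mathbb R$ is continuous. We call $\ell$ *regular* if it is also convex in its first argument, with a jointly continuous gradient $\nabla\ell$ in that argument. Regular losses are the ones in the principal theorem of Frongillo and Nobel (2020). The property elicited by $\ell$ is
$$\Gamma_\ell(\pi)=\operatorname*{argmin}_{x\in\mathcal X}\int\ell(x,y)\,d\pi(y).$$

Write $y_i^j=(y_i,\ldots,y_j)$. A *predictor of order $m$* is a continuous map $g:\mathcal Y^m\to\mathcal X$. It *beats* $c\in\mathcal X$ on $\mathbf y\in\mathcal Y^{\mathbb N}$ if
$$\liminf_{n\to\infty}\frac1n\sum_{t=m+1}^n\big[\ell(g(y_{t-m}^{t-1}),y_t)-\ell(c,y_t)\big]<0 .$$

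A *weak limit* of $\mathbf y$ is a random vector $(Y_1,\ldots,Y_q)$ whose law is a subsequential limit of the empirical distributions of the sliding $q$-blocks of $\mathbf y$. Its entries have a common law. By compactness, $g$ beats $c$ if and only if some weak limit satisfies
$$\mathbb E\,\ell(g(Y_1^m),Y_{m+1})<\mathbb E\,\ell(c,Y_{m+1}).\tag{1}$$

### 2.2. Sketches

A *sketch* is a continuous map $f:\mathcal Y\to\mathbb R^r$. A predictor *uses* $f$ if it has the form
$$g(w_1,\ldots,w_m)=G(f(w_1),\ldots,f(w_m))$$
for a continuous $G:(\mathbb R^r)^m\to\mathcal X$. Let $\mathcal L_r$ be the family of all linear maps from $\mathbb R^d$ to $\mathbb R^r$.

**Definition 1** *A sequence is* $\ell$-memoryless for $c$ *if no predictor beats $c$. Given a family $\mathcal F$ of sketches, it is* $(\ell,\mathcal F)$-memoryless for $c$ *if no predictor that uses a member of $\mathcal F$ beats $c$.*

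Our examples have a stronger property, which does not refer to a loss.

**Definition 2** *A finite or infinite random sequence is* $\mathcal F$-opaque with law $\pi$ *if each entry $Y_t$ has law $\pi$ and, for each $f\in\mathcal F$, is independent of $(f(Y_1),\ldots,f(Y_{t-1}))$. An individual sequence is $\mathcal F$-opaque with law $\pi$ if all its weak limits are.*

**Lemma 3** *Let $\mathbf y$ be $\mathcal F$-opaque with law $\pi$. Then it is $(\ell,\mathcal F)$-memoryless for $c$, for every loss $\ell$ and every $c\in\Gamma_\ell(\pi)$. For each $f\in\mathcal F$, the block distributions of $(f(y_t))$ converge to those of an i.i.d. sequence.*

**Proof** In any weak limit, a prediction that uses $f$ is independent of the outcome, so (1) fails. Moreover, each $f(Y_t)$ has law $\pi\circ f^{-1}$ and is independent of the earlier sketches. ■

At the other extreme are sequences that can be predicted almost without error.

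**Definition 4** *A sequence is* determined at order $m$ *if for every $\varepsilon>0$ there is a continuous $g:\mathcal Y^m\to\mathbb R^d$ with*
$$\limsup_{n\to\infty}\frac1n\sum_{t=m+1}^n\|g(y_{t-m}^{t-1})-y_t\|^2<\varepsilon .$$

In every weak limit of such a sequence, $Y_{m+1}$ is almost surely a Borel function of $Y_1^m$.

### 2.3. From Processes to Sequences

A sequence is *generic* for a stationary process if its block distributions converge to those of the process. Almost every path of an ergodic process is generic. More generally, every stationary process with values in a compact metric space has a generic sequence (Sigmund, 1974).

Opacity with law $\pi$ is equivalent to the identities
$$\mathbb E\,H(f(Y_1),\ldots,f(Y_{q-1}),Y_q)=\mathbb E\int H(f(Y_1),\ldots,f(Y_{q-1}),z)\,d\pi(z)\tag{2}$$
for all $q$, all $f\in\mathcal F$, and all continuous $H$; smooth $H$ suffice. Opacity with a fixed law is therefore preserved by mixtures and weak limits.

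Given a law $P$ on $\mathcal Y^n$, concatenate independent blocks with law $P$ and delete the first $J$ entries, where $J$ is independent and uniform on $\{0,\ldots,n-1\}$. Write $\overline P$ for the resulting stationary law. For fixed $n$ the map $P\mapsto\overline P$ is weakly continuous, and $\overline P$ is opaque whenever $P$ is.

## 3. An Orthogonality Lemma

Fix $1\le r<d$. In this section and in Section 4.1, set $k=r+1$ and $Q=[0,1]^d$, and identify $\mathbb R^k$ with the span of the first $k$ coordinate vectors $e_1,\ldots,e_k$. We ignore Lebesgue null sets.

### 3.1. Digits and Labels

Interleave the binary expansions of the coordinates of $y\in Q$, and write the result as a sequence of *digits* $\beta_1(y),\beta_2(y),\ldots\in\{-1,1\}$.

We also attach to $y$ a sequence of *labels* $\tau_n(y)\in\{\pm e_1,\ldots,\pm e_k\}$. The only cell of level $0$ is the interior of $Q$. Given the open cells of level $n-1$, proceed as follows.

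1. Decompose each cell, up to a null set, into countably many disjoint open dyadic cubes of side at most $2^{-n}$. These are the *cubes of level $n$*.
2. On such a cube, with center $z$, put
$$h(y)=\max_{a\le k}|\langle y-z,e_a\rangle|,\qquad \tau_n(y)=\nabla h(y).$$
The $2k$ congruent open pieces on which $\nabla h$ is constant are *cells of level $n$*.

When $d=k=2$, the second step cuts a square along its diagonals and labels each triangle by the outward normal of its base.

Let $\mathcal G_n$ be the $\sigma$-field generated by the cubes of level $n$. These $\sigma$-fields increase. The labels $\tau_1,\ldots,\tau_{n-1}$ and the digits $\beta_1,\ldots,\beta_n$ are $\mathcal G_n$-measurable. For a random point $U$, write $\mathcal G_n(U)$ for the $\sigma$-field generated by the cube of level $n$ that contains it.

**Lemma 5** *Let $U$ be uniform on $Q$ and let $n\ge1$.*

*(i) The labels $\tau_n(U),\tau_{n+1}(U),\ldots$ are i.i.d. uniform, and are jointly independent of $\mathcal G_n(U)$.*

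*(ii) If $A$ is linear, $v\in\mathbb R^k$, and $Av=0$, then $\mathbb E[\langle\tau_n(U),v\rangle\mid AU,\mathcal G_n(U)]=0$.*

**Proof** The pieces of a cube have equal volume, so each $\tau_i(U)$ is uniform given $\mathcal G_i(U)$. This gives (i).

For (ii), assume $v\neq0$ and fix a cube $C$ of level $n$. A line in direction $v$ keeps the last $d-k$ coordinates fixed. It therefore enters and leaves $C$ at points where $h$ equals half the side length. As $h$ is Lipschitz, its derivative along the chord integrates to zero. Any bounded Borel function $G(Ay)$ is constant on the chord, so Fubini's theorem gives
$$\int_C G(Ay)\,\langle\nabla h(y),v\rangle\,dy=0 .\qquad ■$$

### 3.2. Orientation

A projection may carry information about a single label. The next lemma shows that it gives no bias to the orientation of $k$ labels.

**Lemma 6 (Orthogonality)** *Let $U_1,\ldots,U_k$ be independent and uniform on $Q$. For all $n_1,\ldots,n_k\ge1$ and all $A\in\mathcal L_r$,*
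$$\mathbb E\big[\det(\tau_{n_1}(U_1),\ldots,\tau_{n_k}(U_k))\ \big|\ AU_a,\ \mathcal G_{n_a}(U_a),\ 1\le a\le k\big]=0 .$$

**Proof** Since $k>r$, there is a nonzero $v\in\mathbb R^k$ with $Av=0$. The columns are conditionally independent, so the conditional expectation of the determinant is the determinant of their conditional expectations. By Lemma 5(ii), these are $k$ vectors in $\mathbb R^k$ that are all orthogonal to $v$. ■

## 4. Determined Sequences with Memoryless Projections

### 4.1. Principal Result

For $w=(w_1,\ldots,w_k)\in Q^k$ and $j\ge1$, define
$$s_j(w)=\det\big(\tau_{(j-1)k+1}(w_1),\ \tau_{(j-1)k+2}(w_2),\ \ldots,\ \tau_{jk}(w_k)\big)\in\{-1,0,1\}.$$
Later positions in the window are read at finer levels. This will allow us to handle overlapping windows.

Under Lebesgue measure the $s_j$ are i.i.d. and symmetric, and each is nonzero with probability $k!/k^k$. Define $T(w)\in Q$ to be **the point whose digits are the nonzero terms of $s_1(w),s_2(w),\ldots$, in order**. On the exceptional null set put $T(w)=0$.

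Let $\nu_j(w)$ be the number of nonzero terms among $s_1(w),\ldots,s_j(w)$. Let $p_j(\cdot\mid w)$ be the uniform density on the points whose first $\nu_j(w)$ digits agree with those of $T(w)$. Then $p_0=1$ and
$$p_j(y\mid w)=p_{j-1}(y\mid w)\,\big[1+s_j(w)\,u_j(w,y)\big],\qquad u_j(w,y)=\beta_{\nu_{j-1}(w)+1}(y).\tag{3}$$
The functions $p_{j-1}$ and $u_j$ involve only labels of index at most $(j-1)k$ and digits of index at most $j$. Hence they are $\mathcal G_{(j-1)k+1}$-measurable in each argument.

The following lemma is proved in Appendix A.

**Lemma 7** *The map $S(w)=(w_2,\ldots,w_k,T(w))$ preserves Lebesgue measure on $Q^k$ and is mixing.*

**Theorem 8** *Let $1\le r<d$ and $k=r+1$. Let $Y_1,\ldots,Y_k$ be independent and uniform on $[0,1]^d$, and let $Y_t=T(Y_{t-k}^{t-1})$ for $t>k$. This process is $\mathcal L_r$-opaque with uniform law. Almost every path is an individual sequence that is $\mathcal L_r$-opaque with uniform law and is determined at order $r+1$.*

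**Proof** Fix $q>k$ and write $W_t=y_{t-k}^{t-1}$. Consider the probability densities
$$F_j(y_1^q)=\prod_{t=k+1}^q p_j(y_t\mid W_t)$$
on $Q^q$. We show that sketches cannot distinguish $F_j$ from $F_0=1$, and then let $j\to\infty$.

*Step 1: the densities are indistinguishable.* Fix $A\in\mathcal L_r$, and let $H=H(Ay_1,\ldots,Ay_{q-1},y_q)$ be continuous. By (3),
$$\int H\,(F_j-F_{j-1})=\sum_{\emptyset\ne I\subseteq\{k+1,\ldots,q\}}\ \int H\,F_{j-1}\prod_{t\in I}s_j(W_t)\,u_j(W_t,y_t),\tag{4}$$
where integration is with respect to Lebesgue measure on $Q^q$.

Fix $I$, let $t=\min I$, and put $b=(j-1)k$. The window $W_t$ consists of the entries $y_{i_a}$, where $i_a=t-k-1+a$ for $1\le a\le k$. We check how each factor other than $s_j(W_t)$ depends on $y_{i_a}$.

- Since $i_a<q$, the function $H$ depends on it only through $Ay_{i_a}$.
- The density $F_{j-1}$ and the factors $u_j$ are $\mathcal G_{b+1}$-measurable in it.
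- If $t'>t$ and $W_{t'}$ contains $y_{i_a}$, then it does so at a position $a'<a$. Thus $s_j(W_{t'})$ depends on it through $\tau_{b+a'}$, which is $\mathcal G_{b+a}$-measurable.

The product of these factors is therefore determined by the entries outside $W_t$, together with $Ay_{i_a}$ and the cube of level $b+a$ containing $y_{i_a}$, for $1\le a\le k$. By Lemma 6, $s_j(W_t)$ has conditional mean zero given this information. Every term of (4) vanishes, and hence
$$\int HF_j=\int H\qquad\text{for all }j.\tag{5}$$

*Step 2: passage to the limit.* The determinant $s_j(w)$ is linear in $\tau_{b+1}(w_1)$, which has mean zero given $\mathcal G_{b+1}$. By (3) and induction,
$$\int p_j(y\mid w)\,dw_1=1 .$$
Consequently every window $W_t$ is uniform under $F_j$, and $(W_t,y_t)$ has density $p_j(y\mid w)$.

Under this density, $y$ and $T(w)$ share their first $\nu_j(w)$ digits, and $\nu_j(w)\to\infty$ for almost every $w$. The law of $(W_t,y_t)$ therefore converges weakly to that of $(W,T(W))$ with $W$ uniform. Any limit point of the laws $F_j$ thus has a uniform initial window and obeys the recursion almost surely, so it is the law of $Y_1^q$. Now (5) yields
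$$\mathbb E\,H(AY_1,\ldots,AY_{q-1},Y_q)=\int_{Q^q}H(Ay_1,\ldots,Ay_{q-1},y_q)\,dy .$$
The same identity is immediate for $q\le k$, so the process is opaque.

*Step 3: individual sequences.* By Lemma 7 the process is stationary and ergodic. Almost every path is therefore generic, and hence opaque. On a generic path, the average squared error of any continuous $g:Q^k\to\mathbb R^d$ converges to $\int\|g-T\|^2$. This can be made arbitrarily small, since continuous functions are dense in $L^2(Q^k)$. ■

### 4.2. Optimality

The next result shows that the dimension of the sketch is exactly the length of memory that it is guaranteed to detect.

**Theorem 9** *Let $\ell$ be regular and let $r\ge1$. If $\mathbf y$ is $(\ell,\mathcal L_r)$-memoryless for $c$, then no predictor of order at most $r$ beats $c$.*

**Proof** Suppose that $g$ beats $c$. We may take its order to be $r$. Choose a weak limit satisfying (1), and put $Z=\nabla\ell(c,Y_{r+1})$. Convexity gives $\mathbb E\langle g(Y_1^r)-c,Z\rangle<0$.

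The vector measure $B\mapsto\mathbb E[Z\,\mathbb 1\{Y_1^r\in B\}]$ is thus nonzero, and so is its Fourier transform. Hence there are $\xi_1,\ldots,\xi_r\in\mathbb R^d$, a phase $\alpha$, and a vector $e$ such that
$$\mathbb E\big[\langle e,Z\rangle\,\psi(Y_1^r)\big]<0,\qquad\text{where }\ \psi(w)=\cos\Big(\alpha+\sum_{a=1}^r\langle\xi_a,w_a\rangle\Big).$$

Let $A$ have rows $\xi_1,\ldots,\xi_r$. Then $\langle\xi_a,w_a\rangle$ is a coordinate of $Aw_a$, so for small $\lambda>0$ the map $c+\lambda\psi e$ is a predictor that uses $A$. Its expected loss has negative derivative at $\lambda=0$. It therefore satisfies (1) for small $\lambda$, a contradiction. ■

Take squared loss on the cube, and let $c$ be its center. By Theorem 9, the sequences of Theorem 8 give no advantage to any predictor of order $r$, although they are determined at order $r+1$. Theorem 9 also shows that they are not $(\ell,\mathcal L_{r+1})$-memoryless for $c$. The classes of $(\ell,\mathcal L_r)$-memoryless sequences thus decrease strictly for $r=1,\ldots,d$, and only the last is the class of memoryless sequences.

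The discontinuity of $T$ is also unavoidable.

**Proposition 10** *Let $\mathbf y$ be $\mathcal L_1$-opaque with a law $\pi$ that is not a point mass. For every $m$ and every continuous $g:\mathcal Y^m\to\mathbb R^d$, the average squared error of $g$ has positive lower limit.*

**Proof** Otherwise some weak limit satisfies $Y_{m+1}=g(Y_1^m)$ almost surely. By continuity, this relation holds throughout its support.

The support function of the compact set $\operatorname{supp}\pi$ is differentiable almost everywhere. We may therefore choose $\theta$ such that $\langle\theta,\cdot\rangle$ has a unique maximizer $a$ and a unique minimizer $b$ on $\operatorname{supp}\pi$. As $\pi$ is not a point mass, $a\ne b$.

The variables $\langle\theta,Y_i\rangle$ are independent, and a value near the maximum or minimum forces $Y_i$ to be near $a$ or $b$, respectively. The support of $Y_1^{m+1}$ therefore contains both $(a,\ldots,a,a)$ and $(a,\ldots,a,b)$, a contradiction. ■

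## 5. Extensions to Other Outcome Sets and Nonlinear Sketches

### 5.1. Small Outcome Sets

Let $\mathcal H^r$ denote $r$-dimensional Hausdorff measure, defined using $r$th powers of diameters. The following lemma is a standard covering argument, included for completeness.

**Lemma 11** *Suppose $\mathcal H^r(\mathcal Y)<\infty$, and let $\pi$ be a probability measure on $\mathcal Y$. Let $A\in\mathcal L_r$ have independent entries uniform on $[-1,1]$. Almost surely, for $\pi$-almost every $y$, the fiber $\{z\in\mathcal Y:Az=Ay\}$ is countable. If $\mathcal H^r(\mathcal Y)=0$, the fiber is $\{y\}$.*

**Proof** Fix $y$ and $\delta>0$. Let $N$ count the points of the fiber in $E=\{z\in\mathcal Y:\|z-y\|\ge\delta\}$. Cover $E$ by nonempty subsets $E_i$ of diameters $\rho_i\le\eta$ with $\sum_i\rho_i^r\le\mathcal H^r(\mathcal Y)+\eta$, and choose $z_i\in E_i$.

If $E_i$ meets the fiber, then $\|A(z_i-y)\|\le\sqrt{rd}\,\rho_i$. The $r$ coordinates of $A(z_i-y)$ are independent, with densities at most $\sqrt d/(2\delta)$. This event therefore has probability at most $C(\rho_i/\delta)^r$, where $C$ depends only on $r$ and $d$.

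Along a sequence $\eta\to0$, the lower limit of the number of sets $E_i$ meeting the fiber is at least $N$. Fatou's lemma gives
$$\mathbb EN\le C\delta^{-r}\mathcal H^r(\mathcal Y).$$
Each set $\{(A,y):N\ge n\}$ is $\sigma$-compact, so Fubini's theorem applies. Taking $\delta=1,1/2,1/3,\ldots$ completes the proof. ■

**Theorem 12** *Let $r\ge1$.*

*(i) If $\mathcal H^r(\mathcal Y)=0$, then for every continuous loss $\ell$ and every $c$, a sequence is $\ell$-memoryless for $c$ if and only if it is $(\ell,\mathcal L_r)$-memoryless for $c$.*

*(ii) If $\mathcal Y$ is the unit sphere in $\mathbb R^{r+1}$, this equivalence fails for squared loss.*

*(iii) If $\mathcal H^r(\mathcal Y)<\infty$, and a sequence is $\mathcal L_r$-opaque with law $\pi$ and determined at some finite order, then $\pi$ is a point mass.*

**Proof** (i) One implication is immediate. For the other, suppose that $g$ has order $m$ and beats $c$. Take a weak limit satisfying (1), and let $\pi$ be its marginal law.

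By Lemma 11, for each $\varepsilon>0$ there are $A\in\mathcal L_r$ and a compact set $B$ with $\pi(B)>1-\varepsilon$ on which $A$ is injective. The rule $G(Aw_1,\ldots,Aw_m)=g(w)$ defines a continuous function on $(AB)^m$. Extend it by Tietze's theorem, and compose with the nearest-point projection onto the compact convex set $\operatorname{conv}g(\mathcal Y^m)\subseteq\mathcal X$.

The resulting predictor uses $A$ and agrees with $g(Y_1^m)$ with probability at least $1-m\varepsilon$. Its loss is bounded independently of $\varepsilon$. It therefore satisfies (1) when $\varepsilon$ is small.

(ii) Let $k=r+1$, let $\pi$ be uniform on the sphere, and let $P$ have density
$$1+\det(y_1,\ldots,y_k)\,\langle e_1,y_{k+1}\rangle$$
with respect to $\pi^{k+1}$. This is nonnegative by Hadamard's inequality, and under $P$ the first $k$ entries are i.i.d. with law $\pi$.

Given $A\in\mathcal L_r$, reflect $y_1,\ldots,y_k$ in the hyperplane orthogonal to a nonzero vector of $\ker A$. This preserves $\pi^k$ and the sketches, and reverses the sign of the determinant. Hence $P$ is $\mathcal L_r$-opaque. By Lemma 3, a generic sequence for $\overline P$ is $(\ell,\mathcal L_r)$-memoryless for $0$.

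On the other hand, under $\overline P$,
$$\mathbb E\big[\det(Y_1^k)\,\langle e_1,Y_{k+1}\rangle\big]=\frac1{k(k+1)}\int\det(w)^2\,d\pi^k(w)>0,$$
because only the shift that places $Y_{k+1}$ at the end of a block contributes. The predictor $\lambda\det(w)e_1$ thus beats $0$ for small $\lambda>0$.

(iii) Take a weak limit in which $Y_{m+1}$ is a Borel function of $Y_1^m$. Choose $A$ as in Lemma 11 and also injective on the countable set of atoms of $\pi$; almost every $A$ has both properties.

Given $AY_1,\ldots,AY_m$, the window $Y_1^m$ ranges over a countable set. The conditional law of $Y_{m+1}$ is therefore purely atomic. By opacity this law is $\pi$, so $\pi$ is purely atomic and $AY_i$ determines $Y_i$. Then $Y_{m+1}$ is both a function of the sketches and independent of them, so it is constant. ■

### 5.2. Analytic Features

One might try to repair the failure by computing nonlinear features of each entry before projecting. No finite list of analytic features is enough.

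**Theorem 13** *Let $1\le r<d$, and let $\phi$ be a real-analytic map from a neighborhood of $Q=[0,1]^d$ to $\mathbb R^D$. Put $\mathcal F=\{A\phi:A\in\mathbb R^{r\times D}\}$. There is a sequence in $Q$ that is $\mathcal F$-opaque with uniform law and is determined at an order at most $1+\binom{D+r+1}{r}$.*

The proof, in Appendix B, replaces the determinant of labels by a determinant of vector fields. We make no claim that this order is optimal.

For example, for each $n$ there is a sequence in the unit square, determined at a finite order, whose image under every real polynomial of degree at most $n$ has i.i.d. block statistics.

**Remark.** The bound on the degree is needed: the family of all real polynomials defines the usual memoryless sequences. To see this, in the proof of Theorem 12(i) choose finitely many disjoint compact sets of small diameter that carry most of $\pi$. By the Weierstrass theorem, some polynomial maps them into disjoint closed intervals. Take $G$ to be constant on each product of these intervals, equal to a value of $g$ on the corresponding product of sets, and extend it as before.

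**Corollary 14** *Suppose $\mathcal Y$ contains the image of $[0,1]^{r+1}$ under an injective real-analytic map $\phi$. Then some sequence in $\mathcal Y$ is $\mathcal L_r$-opaque with a nonatomic law and is determined at a finite order.*

**Proof** Apply $\phi$ to the sequence of Theorem 13. Opacity is preserved. If $g$ is a continuous rule for the original sequence, which we may take to have values in the cube, use $\phi(g(\phi^{-1}(w_1),\ldots,\phi^{-1}(w_m)))$ and extend it to $\mathcal Y^m$ by Tietze's theorem. Since $\phi$ is Lipschitz, the squared error grows by at most a constant factor. ■

For a compact analytic submanifold $\mathcal Y$, these results give three cases. If $\dim\mathcal Y<r$, projections detect every advantage. If $\dim\mathcal Y=r$, they may miss an advantage, but cannot hide a nontrivial recursion of finite order. If $\dim\mathcal Y>r$, they always hide some such recursion.

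## 6. Application to Prediction Markets

Consider repeated runs of a cost-function market (Abernethy, Chen, and Vaughan, 2013) with $d$ securities, whose payoffs in run $t$ form the vector $y_t\in[0,1]^d$. Take the cost function
$$C(x)=\sum_{a=1}^d\log\frac{1+e^{x_a}}2 ,$$
and open each run at state $0$, where every price is $1/2$. A trader who buys the bundle $x\in\mathbb R^d$ has net loss $\ell(x,y)=C(x)-\langle x,y\rangle$. Predictors are now trading strategies. A strategy that uses $A\in\mathcal L_r$ follows the past payoffs of $r$ fixed portfolios, though it may trade all $d$ securities.

**Corollary 15** *For $1\le r<d$ there is a payoff sequence with the following properties.*

*(i) Every continuous finite-memory strategy that follows $r$ fixed portfolios has nonpositive limiting average profit. So does every continuous strategy that sees all payoffs in the last $r$ runs.*

*(ii) Continuous strategies that see the last $r+1$ runs attain limiting average profit arbitrarily close to $d(\log2-\tfrac12)$. No trader can exceed this value, even with advance knowledge of the payoffs.*

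**Proof** Take a generic path from Theorem 8. The loss is regular, $\ell(0,\cdot)=0$, and $0$ minimizes the expected loss under the uniform law. Part (i) follows from Lemma 3 and Theorem 9.

For (ii), let $\eta$ be the binary entropy in nats. The supremum of the profit at a payoff vector $z$ is $\sum_a(\log2-\eta(z_a))$. This function is continuous, and its mean over the cube is $d(\log2-\tfrac12)$.

Let $x_\delta(z)$ be obtained by clipping each coordinate of $z$ to $[\delta,1-\delta]$ and applying the logit. At payoff $z$, this bundle falls short of the supremum by at most $-d\log(1-\delta)$. The map $x_\delta$ is Lipschitz, and $\ell$ is uniformly Lipschitz in $x$. It therefore suffices to choose $\delta$ small and trade $x_\delta\circ g$, where $g$ has order $r+1$ and sufficiently small squared error. ■

Thus the payoff history of every individual portfolio can have i.i.d. statistics, while a trader who remembers two runs earns almost as much as one who knows the future.

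## 7. Discussion and Future Work

We have shown that the vector theory of memoryless sequences cannot be recovered from its lower-dimensional versions. For regular losses, $r$-dimensional projections detect every advantage of order $r$. On the cube they can miss a recursion of order $r+1$ entirely, for all continuous losses at once.

Two questions remain open. First, Theorem 12 and Corollary 14 do not decide whether a recursion can be hidden on an outcome set whose Hausdorff dimension lies strictly between $r$ and $r+1$. Second, one may weaken opacity and require only that each projection be i.i.d. Theorem 9 then no longer applies, and we do not know whether order $r$ is attainable. The simplest case asks for an area-preserving Borel map of the square along whose orbits every linear functional is i.i.d.

## Appendix A. Proof of Lemma 7

For $j\ge0$, let $\mathcal B_j$ be the $\sigma$-field on $Q$ generated by the first $j$ digits and all labels $\tau_n$ with $n\not\equiv1\pmod k$. Let $U=(U_1,\ldots,U_k)$ be uniform on $Q^k$ and fix $j\ge1$. Let $\mathcal K$ be generated by $U_2,\ldots,U_k$, by $\mathcal B_j(U_1)$, and by the labels $\tau_n(U_1)$ with $n\le(j-1)k$.

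The variables $s_1(U),\ldots,s_{j-1}(U)$ are $\mathcal K$-measurable. By Lemma 5(i), the labels $\tau_{(i-1)k+1}(U_1)$ with $i\ge j$ are i.i.d. uniform and independent of $\mathcal K$. Given $\mathcal K$, the variables $s_j(U),s_{j+1}(U),\ldots$ are therefore independent and symmetric. Almost surely infinitely many are nonzero, and the nonzero ones are independent fair signs. Hence $T(U)$ has conditional density $p_{j-1}(\cdot\mid U)$.

It follows that if $F$ is bounded and $\mathcal B_j$-measurable in its first argument, then the image of $F(w)\,dw$ under $S$ has density
$$(\mathcal TF)(w_2,\ldots,w_k,y)=\int F(w)\,p_{j-1}(y\mid w)\,dw_1 .$$
Taking $F=1$ and $j=1$ shows that $S$ preserves Lebesgue measure.

The kernel $p_{j-1}$ is $\mathcal B_0$-measurable in $w_2,\ldots,w_k$ and $\mathcal B_{j-1}$-measurable in $y$. So if $F$ is $\mathcal B_j^{\otimes k}$-measurable, then $\mathcal T^kF$ is $\mathcal B_{j-1}^{\otimes k}$-measurable. When $j=1$ the kernel equals $1$, and $\mathcal T^kF$ is constant.

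Thus $\mathcal T^{jk}F$ is constant whenever $F$ depends only on the first $j$ digits of each argument. For such $F$ and all $G\in L^2(Q^k)$,
$$\int F\cdot(G\circ S^n)=\int F\int G\qquad\text{for }n\ge jk .$$
Functions of finitely many digits are dense in $L^2(Q^k)$, so $S$ is mixing. ■

## Appendix B. Proof of Theorem 13

We first find differential operators that annihilate all functions of the sketches. Let $\Phi$ be the span of the components of $\phi$ and the first $r+1$ coordinate functions. Write $\nabla'$ for the gradient in the first $r+1$ coordinates. For $f\in\Phi^r$, define an analytic vector field $X_f$ by
$$X_fu=\det(\nabla'f_1,\ldots,\nabla'f_r,\nabla'u).$$
This is multilinear and alternating in $f$. The span $V$ of these fields therefore has dimension $K\le\binom{D+r+1}{r}$. In this appendix, set $k=K+1$.

*Every $f\in\mathcal F$ satisfies $Xf=0$ for some nonzero $X\in V$.* Indeed, take an interior point of $Q$ where $(\nabla'f_1,\ldots,\nabla'f_r)$ has maximal rank. Choose a maximal independent subfamily there, and complete it to $r$ independent gradients using coordinate functions. The corresponding field is nonzero and annihilates $f$ near that point. By analyticity it annihilates $f$ on $Q$.

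Fix a basis $X_1,\ldots,X_K$ of $V$, and let $X^{(i)}$ denote $X$ acting in the variable $y_i$. For distinct indices $i_1,\ldots,i_K$, put
$$L_{i_1,\ldots,i_K}=\sum_{\sigma}\operatorname{sgn}(\sigma)\prod_{a=1}^KX_{\sigma(a)}^{(i_a)},$$
where $\sigma$ ranges over the permutations of $\{1,\ldots,K\}$. The factors in each product commute, and a change of basis multiplies $L$ by a nonzero constant. Choosing a basis whose first member annihilates $f$, we obtain
$$L_{i_1,\ldots,i_K}\,H(f(y_1),\ldots,f(y_{q-1}),y_q)=0\qquad\text{if }i_1,\ldots,i_K<q,\tag{6}$$
for all $f\in\mathcal F$ and all smooth $H$.

Call a probability density on $Q^n$ *admissible* if it is smooth, strictly positive, and $\mathcal F$-opaque with uniform law.

**Lemma 16** *Let $P$ be admissible on $Q^n$, with $n>k$, and let $\varepsilon>0$. For all large $N$ there are admissible densities $P_N$ and continuous maps $g_N:Q^k\to Q$ such that $P_N\to P$ weakly and*
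$$\limsup_{N\to\infty}\int\|g_N(y_{t-k}^{t-1})-y_t\|^2P_N(y)\,dy\le(d+1)\varepsilon\qquad\text{for }k<t\le n .$$

**Proof** *Step 1: a code.* Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with normalized measure $d\alpha$. Take a finite smooth partition of unity $(b_l)$ on $Q$, with $b_l$ supported within $\sqrt\varepsilon/2$ of a point $z_l\in Q$. Choose distinct $\alpha_l\in\mathbb T$ and a continuous $\gamma:\mathbb T\to Q$ with $\gamma(\alpha_l)=z_l$. Using the Fejér kernel $J_M$ of degree $M$, put
$$\kappa(y,\alpha)=\sum_l b_l(y)J_M(\alpha-\alpha_l)=\sum_{|m|\le M}\kappa_m(y)e^{\mathrm im\alpha}.$$
Then $\kappa\ge0$ and $\kappa_0=1$. For $M$ large,
$$\int\|\gamma(\alpha)-y\|^2\kappa(y,\alpha)\,d\alpha\le\varepsilon\qquad\text{for all }y\in Q.\tag{7}$$

*Step 2: frequencies.* Let $\xi_k=e_1$, and let $\xi_1,\ldots,\xi_K\in\mathbb R^d$ be chosen below. Put
$$\psi(w)=\sum_{a=1}^k\langle\xi_a,w_a\rangle,\qquad\psi_t(y)=\psi(y_{t-k}^{t-1}).$$
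For a nonzero integer vector $\mathbf m=(m_{k+1},\ldots,m_n)$, write
$$\psi_{\mathbf m}=\sum_tm_t\psi_t=\sum_i\langle\omega_i,y_i\rangle .$$
Let $s$ and $t$ be the first and last indices at which $\mathbf m$ is nonzero, and set $i_a=s-k-1+a$ for $a\le K$. Taking entries of $\mathbf m$ beyond $n$ to be zero, we have
$$\omega_{i_a}=m_s\xi_a+m_{s+1}\xi_{a-1}+\cdots+m_{s+a-1}\xi_1,\qquad\omega_{t-1}=m_te_1 .\tag{8}$$
In particular $\psi_{\mathbf m}\neq0$.

Note that $i_K=s-2<t-1$. Let $\partial^{(t-1)}$ be the derivative in the first coordinate of $y_{t-1}$, and define
$$E_{\mathbf m}=\partial^{(t-1)}L_{i_1,\ldots,i_K},\qquad\Delta_{\mathbf m}(y)=m_t\det\big(\langle\omega_{i_a},X_b(y_{i_a})\rangle\big)_{a,b\le K}.$$
The operator $E_{\mathbf m}$ has order $k$, and $\Delta_{\mathbf m}$ is its principal symbol at $\omega$.

This operator annihilates every smooth test function $H(f(y_1),\ldots,f(y_{q-1}),y_q)$ with $f\in\mathcal F$. If $q<t-1$, the function does not depend on $y_{t-1}$. If $q\ge t-1$, then (6) applies.

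The functionals $X\mapsto\langle\omega,X(z)\rangle$ span the dual of $V$. Hence there are $z_1,\ldots,z_K\in Q$ for which $\det(\langle\eta_a,X_b(z_a)\rangle)$ is a nonzero polynomial in $(\eta_1,\ldots,\eta_K)$. By (8), $(\omega_{i_a})_{a\le K}$ is an invertible linear function of $(\xi_a)_{a\le K}$. We may therefore choose the $\xi_a$ so that $\Delta_{\mathbf m}\not\equiv0$ for each of the finitely many nonzero $\mathbf m$ with entries bounded by $M$. By analyticity, these functions are all nonzero on an open set $O$ of full measure in the interior of $Q^n$.

*Step 3: the perturbation.* Choose $\chi\in C_c^\infty(O)$ with $0\le\chi<1$ and $\int(1-\chi)P<\varepsilon$. Define
$$R_N=P\Big(1-\chi+\chi\prod_{t=k+1}^n\kappa(y_t,N\psi_t)\Big)=P+\sum_{\mathbf m\ne0}a_{\mathbf m}e^{\mathrm iN\psi_{\mathbf m}} .$$
The sum is finite, and the amplitudes $a_{\mathbf m}\in C_c^\infty(O)$ do not depend on $N$. Also $R_N\ge(1-\max\chi)\min P>0$.

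Let $E_{\mathbf m}^{\top}$ be the formal transpose of $E_{\mathbf m}$, and put
$$\sigma_{\mathbf m,N}=E_{\mathbf m}^\top\Big(\frac{a_{\mathbf m}\,e^{\mathrm iN\psi_{\mathbf m}}}{(-\mathrm iN)^k\,\Delta_{\mathbf m}}\Big),\qquad P_N=P+\operatorname{Re}\sum_{\mathbf m\ne0}\sigma_{\mathbf m,N}.$$
The terms in which all $k$ derivatives fall on the exponential add up to $a_{\mathbf m}e^{\mathrm iN\psi_{\mathbf m}}$, and the others are uniformly $O(1/N)$. Thus $P_N=R_N+O(1/N)$, which is strictly positive for large $N$.

Integration by parts and Step 2 show that $\sigma_{\mathbf m,N}$ integrates to zero against every test function, including the constants. Both sides of (2) are expectations of such functions, so $P_N$ is admissible.

*Step 4: limits.* For continuous $\Psi$ on $Q^n\times\mathbb T^{n-k}$,
$$\int\Psi(y,N\psi_{k+1},\ldots,N\psi_n)\,dy\longrightarrow\iint\Psi(y,\boldsymbol\alpha)\,d\boldsymbol\alpha\,dy .$$
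For trigonometric polynomials in $\boldsymbol\alpha$ this follows from the Riemann–Lebesgue lemma, since $\psi_{\mathbf m}\ne0$. The general case follows by uniform approximation.

As $\kappa_0=1$, we conclude that $P_N\to P$ weakly. Now take $g_N(w)=\gamma(N\psi(w))$. The squared diameter of $Q$ is $d$, so by (7) the limiting error at each $t$ is at most
$$d\int(1-\chi)P+\varepsilon\le(d+1)\varepsilon .\qquad ■$$

**Proof** [of Theorem 13] For a stationary law $\mu$ and a continuous $g:Q^k\to Q$, let
$$e(g,\mu)=\mathbb E_\mu\|g(Y_1^k)-Y_{k+1}\|^2 .$$
This is weakly continuous in $\mu$. We construct admissible densities $P^{(j)}$ and continuous maps $g^{(j)}$ such that
$$e\big(g^{(i)},\overline{P^{(j)}}\big)<1/i\qquad\text{for }1\le i\le j.\tag{9}$$

Begin with the uniform density $P^{(0)}$ on $Q$. Given $P^{(j)}$, let $P$ be a tensor power of it whose length $n$ satisfies $dk/n<1/(2j+2)$. Then $P$ is admissible and $\overline P=\overline{P^{(j)}}$. Apply Lemma 16 with $(d+1)\varepsilon<1/(2j+2)$.

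For large $N$, the strict inequalities (9) persist with $P_N$ in place of $P^{(j)}$. A window of $k+1$ entries crosses a block boundary with probability $k/n$, so also $e(g_N,\overline{P_N})<1/(j+1)$ for large $N$. Set $P^{(j+1)}=P_N$ and $g^{(j+1)}=g_N$.

Let $\mu$ be a weak limit point of the laws $\overline{P^{(j)}}$. It is stationary and $\mathcal F$-opaque with uniform law, and $e(g^{(i)},\mu)\le1/i$ for all $i$. Any generic sequence for $\mu$ has the required properties. ■
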